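# Policy Iteration for PageRank Certificates: Worst-Case Superlinear at Every Fixed Damping Factor, with Limiting Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of PageRank-based classifiers to edge perturbations with local budgets can be certified exactly by the policy iteration algorithm of Bojchevski and Günnemann. Its number of iterations was stated to be independent of the size of the graph. We study its worst case on directed graphs with $N$ nodes and a fixed damping factor $\alpha$. For every $\alpha\in(0,1)$ the algorithm can need $N^{1+\Omega(1)}$ iterations, even for label propagation with two labelled nodes. It never needs more than $O(N^{3/2}\log^2N)$. The exponent itself depends on $\alpha$: it tends to $3/2$ as $\alpha\to1$ and to $1$ as $\alpha\to0$. Optimizing each neighborhood exactly in the improvement step reduces the count to $O(N\log N)$, which is optimal up to the logarithm among locally improving rules.

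## 1 Introduction

A robustness certificate guarantees that no admissible perturbation changes a prediction. Exact certificates are usually intractable, but classifiers that are linear in personalized PageRank are an exception. Bojchevski and Günnemann [1] compute their worst-case margin under local edge budgets by alternating a linear solve with a greedy choice of edges. The procedure also drives their robust training, and it has been extended to other threat models [14].

Its cost is governed by the number of linear solves. Proposition 1 of [1] states that this number does not depend on the size of the graph, and a handful suffice in the experiments. The accompanying proof is more cautious: it appeals to a comparison with value iteration and to a weakly polynomial bound. What is the best guarantee that one can actually give?

We answer this for fixed $\alpha$ with a lower bound and an upper bound whose exponents meet at both ends of the range of $\alpha$.

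**1. Lower bounds.** For every $\alpha$ the worst-case number of iterations exceeds $N$ by a polynomial factor. For $\alpha>1/\sqrt2$ it is at least $N^{3/2-\log_2(1/\alpha)-o(1)}$. On other instances the iterates show a constant positive margin for $\Omega(N)$ steps, although the worst-case margin is a negative constant.

**2. Upper bounds.** For all logits and local constraints, $O(N^{3/2}\log^2N)$ iterations suffice. Hence $3/2$ is the smallest exponent valid for every fixed $\alpha$. For small $\alpha$ we prove exponents close to $1$.

**3. A faster step.** A change to the improvement step gives $O(N\log N)$ iterations, and every locally improving rule can need $N-2$.

None of this affects the correctness of the certificate when the algorithm is run to termination.

## 2 Related work

Without budgets, the update of [1] is that of PageRank Iteration, which Csáji et al. [2] introduced to optimize the score of one node. The closest analysis is by Hollanders et al. [3]. For that objective and a fixed teleport probability they bound the number of iterations by $O(N^2\log(NL))$, where $L$ is the input length. They also conjecture a polynomial bound without teleportation, which we do not address. Fercoq et al. [4] treat general rewards and local constraints by value iteration, reaching accuracy $\epsilon$ in $O(\log(1/\epsilon))$ sweeps.

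Policy iteration is strongly polynomial for Markov decision processes (MDPs) with a fixed discount [5, 6, 7], but these bounds grow with the number of actions, which is exponential here. Recent work on robust MDPs handles certain exponential action sets [8, 9]. It assumes an exact improvement step, which the algorithm of [1] does not perform. The exponential lower bounds in [10, 11, 12] use no discount or a discount tending to one. We know of no earlier superlinear lower bound or subquadratic upper bound for the algorithm of [1] at fixed $\alpha$.

At a single node the update is a Newton–Dinkelbach step for a ratio; see Radzik [13]. Our Lemma 3 is a variant of a counting lemma of Goemans reported there, and a similar lemma is used in [8]. The constructions and the amortized analysis of Proposition 3 are, to our knowledge, new.

## 3 Background and preliminaries

**Threat model.** We are given a directed graph on $N$ nodes with adjacency matrix $A$, a set of fixed edges, and a set of fragile pairs. The attacker may flip at most $b_u$ fragile pairs leaving node $u$. This defines a family $\mathcal S_u$ of admissible out-neighborhoods, each assumed nonempty. A *policy* chooses $S_u\in\mathcal S_u$ for every $u$.

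**Margins.** Let $\rho\in\mathbb R^N$ be the difference between the logits of two classes before propagation. For label propagation, $\rho_u=\pm1$ on the labelled nodes of these classes and $\rho_u=0$ elsewhere. Write $\operatorname{avg}_S c$ for the mean of a vector $c$ over $S$. A policy determines *costs* $c$ and *averages* $m$ by
$$c_u=\rho_u+\alpha m_u,\qquad m_u=\operatorname{avg}_{S_u}c .$$
The margin of node $u$ is $(1-\alpha)c_u$. By standard MDP theory [15], one policy $S^*$ minimizes all costs simultaneously, and its averages satisfy $m_u^*=\min_{S\in\mathcal S_u}\operatorname{avg}_Sc^*$.

**The algorithm.** Algorithm 1 of [1], which we call PI, evaluates the current policy $S^k$ and gives each fragile pair $(u,j)$ the score $(1-2A_{uj})(m^k_u-c^k_j)$. At each node it then flips, relative to the clean graph, up to $b_u$ pairs with the largest positive scores. Thus
$$S_u^{k+1}\in\arg\min_{S\in\mathcal S_u}\ \sum_{j\in S}\big(c_j^k-m_u^k\big).\tag{1}$$
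Ties are broken by a fixed rule. We count iterations until $c^k=c^*$; the algorithm stops at most two passes later. Constants in asymptotic notation may depend on $\alpha$ and on the integer $K$ below.

## 4 The number of iterations

### 4.1 Problem and core idea

**Problem 1.** *For fixed $\alpha\in(0,1)$, determine the growth of $I_\alpha(N)$, the largest number of iterations of PI over all instances with at most $N$ nodes and all initial policies.*

**Challenges and core idea.** The attacker wants a small average, but (1) minimizes a sum. A node can therefore keep many slightly attractive neighbors that dilute a single very attractive one. If the neighbors' costs stand still, the next steps correct this. Suppose instead that two large groups of neighbors take turns undercutting each other. Then the node moves back and forth between them, and we say that it is *held*.

When a held node finally drops both groups, its cost falls sharply. This fall can produce the next undercut and so keep other nodes held. Our lower bounds sustain this feedback, and our upper bound limits how long it can last.

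### 4.2 Lower bounds

In the next two propositions the classifier is label propagation, the attacker can only remove edges, the budgets allow the removal of all fragile edges, and PI starts from the clean graph.

**Proposition 1.** *For every $\alpha\in(0,1)$ and all large $N$, there is an instance with at most $N$ nodes and a target whose margin is at least $(1-\alpha)\alpha^4/8$ in the first $\Omega(N)$ iterates, while its worst-case margin is at most $-(1-\alpha)\alpha^4/8$.*

Value iteration decides these instances in $O(1)$ sweeps. The comparison with value iteration on the original MDP therefore fails for PI, and stopping PI early can give a wrong verdict.

The instance is a *clock* of $T$ held nodes, one of which is released in each iteration. To go beyond $N$ iterations we rewind this clock many times.

**Proposition 2.** *Let $\alpha\in(0,1)$, let $K\ge2$ be an integer with $K\alpha^2>1$, and put $\gamma=\frac1K\log_K(K\alpha^2)>0$. Then*
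$$I_\alpha(N)=\Omega\big(N^{1+\gamma}/\log^4N\big).$$
*The instances have two labelled nodes, and a non-robust target keeps a positive margin for this many iterations.*

For $\alpha>1/\sqrt2$ we may take $K=2$, which gives the exponent $3/2-\log_2(1/\alpha)$.

**Key idea.** Consider $K=2$ and ignore logarithms. We use $N$ *sources* with rapidly decreasing costs. Each source powers one run of the clock, and the clock in turn holds that source. At the end of the run the source is released and the clock is rewound.

Connecting all sources to the clock through one average would weaken their signal by a factor $N$, which is too much. We instead average groups of $\sqrt N$ sources and connect the groups through a binary tree of held nodes that act as switches. Each level loses a factor $\alpha^2$, so the clock receives a fraction $N^{-1/2}\alpha^{\log_2N}$ of the signal. A source with $N$ fragile edges can then be held for $N^{1/2}\alpha^{\log_2N}$ iterations. The proofs are in Secs. 7.1–7.3.

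### 4.3 Upper bounds

**Proposition 3.** *For every $\alpha\in(0,1)$ we have $I_\alpha(N)=O(N^{3/2}\log^2N)$. If $K\ge3$ is an integer with $K\alpha<1$, then $I_\alpha(N)=O(N^{1+1/K}\log^2N)$. Both bounds hold for rule (1) with arbitrary real $\rho$ and arbitrary families $\mathcal S_u$ of nonempty sets.*

**Key idea.** The error $\|c^k-c^*\|_\infty$ visits only $O(N\log N)$ scales. PI can stay at one scale for much longer than $\sqrt N$ iterations only if a large set of neighbors keeps changing its cost. We bound this movement by the suboptimality of a few representative neighborhoods per node. Summed over all scales, each representative contributes a geometric series. See Sec. 7.4.

**The role of the damping factor.** By Propositions 2 and 3, the lower and upper limits of $\log I_\alpha(N)/\log N$ lie in $(1,3/2]$. Both tend to $3/2$ as $\alpha\to1$ and to $1$ as $\alpha\to0$. For example, they are at most $1.25$ for $\alpha=0.2$, and they exceed $1.26$ for the value $\alpha=0.85$ used in [1].

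## 5 A faster improvement step

The polynomial overhead disappears if we replace (1) by Howard's rule [15],
$$S_u^{k+1}\in\arg\min_{S\in\mathcal S_u}\operatorname{avg}_Sc^k.\tag{2}$$
This needs no additional linear solve. For each pair $(i,j)$ with $i+j\le b_u$, add the $i$ cheapest fragile non-neighbors and remove the $j$ most expensive fragile neighbors. Then keep the best result. A similar inner step appears in [4].

Call a rule *locally improving* if it always ensures $\operatorname{avg}_{S_u^{k+1}}c^k\le m_u^k$ for all $u$. Both (1) and (2) have this property.

**Proposition 4.** *For fixed $\alpha$, rule (2) reaches $c^*$ in $O(N\log N)$ iterations. There are instances on which every locally improving rule, started from the clean graph, needs at least $N-2$ iterations.*

The proof is in Sec. 7.5.

## 6 Conclusion

The certification algorithm of [1] has a superlinear worst case at every fixed damping factor, and $3/2$ is the best exponent that covers all of them. Exact local optimization restores a nearly linear bound. We have not determined the exponent for any individual $\alpha$.

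Our hard instances have large degrees and are not strongly connected, and the margins in Proposition 2 become exponentially small. They are thus consistent with the fast convergence observed on citation graphs.

## 7 Appendix

### 7.1 Weighted graphs and constants

In Secs. 7.1–7.3 all fragile edges belong to the clean graph and the budgets do not bind. A fragile edge $(u,J)$ is then present in the next policy exactly when $c_J\le m_u$.

We allow positive integer edge weights and use weighted averages. The condition becomes
$$\Phi_u(J):=\sum_{(u,i)\text{ present}}\operatorname{wt}(u,i)\,(c_i-c_J)\ \ge\ 0.$$
To remove the weights, replace each node by as many copies as the largest weight entering it, and by at least one. Replace an edge $(u,v)$ of weight $w$ by edges of the same type from every copy of $u$ to the first $w$ copies of $v$. By induction over the iterations, all copies have the cost of the original and make its decisions.

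Edges have weight $1$ and nodes have $\rho=0$ unless stated otherwise. **In formulas, the name of a node stands for its current cost.**

The node $o$ has only a self-loop and has cost $0$. A node with $\rho=\pm1$ and a single edge to $o$ has cost $\pm1$. A path of fixed edges leading into it supplies nodes of cost $\pm\alpha^i$. We call all these nodes *constants*.

### 7.2 The clock

Let $T$ be large and even, and put
$$r=\Big\lceil\frac{500}{\alpha^2(1-\alpha)}\Big\rceil,\quad \theta=\frac\alpha r\le\frac{\alpha^3(1-\alpha)}{500},\quad D=\Big\lceil\frac{4(T+1)}{1-\alpha}\Big\rceil,\quad R=\Big\lceil\frac{(2-\alpha/2)D}{\alpha^2}\Big\rceil .$$
The clock is attached to two input nodes $p$ and $z$. Its edges are listed below, with weights in parentheses and $x_0=o$.

| node | fixed edges | fragile edges |
|---|---|---|
| $p'$ | $p$, $o\ (r-1)$ | none |
| $a$ | $p\ (D-T-1)$, $p'$, $x_j\ (2)$ for odd $j$ | none |
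| $b$ | $p\ (D-T-1)$, $z\ (2)$, $x_T$, $x_j\ (2)$ for even $j$ with $2\le j<T$ | none |
| $x_j$, $1\le j\le T$ | $z$, $x_{j-1}$ | $a\ (R)$, $b\ (R)$ |

Thus $p'=\theta p$, and both $a$ and $b$ have total out-weight $D$.

The clock has states $\tau=1,\dots,T+2$. Put $(\mathrm{hi},\mathrm{lo})=(a,b)$ for odd $\tau$ and $(\mathrm{hi},\mathrm{lo})=(b,a)$ for even $\tau$. In state $1$ all fragile edges are present. In state $\tau\ge2$, the present fragile edges are exactly $(x_j,\mathrm{hi})$ for $j\ge\tau$. States $T+1$ and $T+2$ therefore have the same edges.

We order the states cyclically, so that lo in one state is hi in the next. Define
$$G=\mathrm{hi}-\mathrm{lo},\qquad Y=\max(p,a,b).$$

**Lemma 1.** *Let $T$ be sufficiently large and let the clock be in state $\tau$. Assume that either*

1. *$\tau\le T+1$, $p>0$ and $0\le z\le p/T^2$; or*
2. *$\tau=T+2$, $z>0$ and $0\le p\le\max(a,b)$.*

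*Then PI moves the clock to the next state, and $G\ge\alpha\theta Y/(2D)$. In case 1 we also have $Y=p$ and*
$$G\ge\frac{\alpha^3p}{2D}\ \text{ and }\ x_T\ge\frac{\alpha^2p}{2}\quad(\tau\le T),\qquad G\le\frac{2\alpha\theta p}{D}\quad(\tau=T+1).$$

*Proof. Case 1.* Each cost in the clock is a nonnegative combination of $p$ and $z$ whose coefficients sum to at most $1$. Hence $Y=p$. Replacing $z$ by $0$ changes each cost by at most $p/T^2$. This changes $G$ by $o(p/D)$ and each $\Phi_{x_j}$ by $o(p)$, as $T\to\infty$. The inequalities below have room for these changes, so we assume $z=0$.

The edges to $p$ give $a,b\ge3\alpha p/4$. The nodes $x_j$ with $j<\tau$ have cost and average $0$, so they take no fragile edge. If $\tau=T+1$, then $G=\alpha\theta p/D$ and we are done.

Let $\tau\le T$. Put $(\mu,y)=(R,\mathrm{hi})$ if $\tau\ge2$, and $(\mu,y)=(2R,(a+b)/2)$ if $\tau=1$. For $j\ge\tau$ we have $x_j=\alpha(\mu y+x_{j-1})/(\mu+2)$. By induction,
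$$\frac{\mu}{\mu+2}\,\alpha y=x_\tau\le x_{\tau+1}\le\dots\le x_T\le\alpha y .$$
Subtracting the equations of $a$ and $b$ gives
$$G=\frac\alpha D\Big(x_\tau+\sum_{j=\tau}^{T-1}(-1)^{j-\tau}(x_j-x_{j+1})\pm\theta p\Big).$$
The sum has absolute value at most $x_T-x_\tau=o(y)$, and $\theta p\le\alpha^2y/300$. Therefore $G=(1+\eta)\alpha^2y/D$ with $|\eta|\le\alpha/300+o(1)$. Since $y\ge3\alpha p/4$, the bounds on $G$ and $x_T$ follow.

It also follows that $a,b=(1+o(1))y$ and $|RG-(2-\alpha/2)y|\le\alpha y/100$. For $j\ge\tau$,
$$\Phi_{x_j}(\mathrm{lo})=RG+x_{j-1}-2\,\mathrm{lo},\qquad \Phi_{x_j}(\mathrm{hi})\le x_{j-1}-2\,\mathrm{hi}\le-y .$$
For $j=\tau$ we have $x_{j-1}=0$, so the first expression is at most $-\alpha y/4$. For $j>\tau$ we have $x_{j-1}=(1-o(1))\alpha y$, so it is at least $\alpha y/4$. This produces state $\tau+1$.

*Case 2.* Now $x_j=\alpha(z+x_{j-1})/2$, so $0\le x_1\le\dots\le x_T\le z$. We have $Y=\max(a,b)\le\alpha Y+(T+1)z/D$, which gives $Y\le z/4$. Every $x_j$ has average at least $z/2$ and therefore takes both fragile edges. Finally,
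$$G=b-a=\frac\alpha D\Big(2z-\theta p-x_T+2\sum_{i=1}^{T/2}(x_{2i}-x_{2i-1})\Big)\ge\frac{3\alpha z}{4D}\ge\frac{3\alpha Y}{D}.\qquad\square$$

*Proof of Proposition 1.* Give $p$ and $z$ a single edge each, to $o$, and set $\rho_p=1$. Then $p=1$ and $z=0$. Choose $i$ with $\alpha^3/4<\alpha^i\le\alpha^2/4$, and give the target $t$ fixed edges to $x_T$ and to the constant $-\alpha^i$.

By Lemma 1, PI passes through states $1,\dots,T+1$. In the first $T$ states the cost $t=\frac\alpha2(x_T-\alpha^i)$ is at least $\alpha^3/8$. In state $T+1$ it is at most $-\alpha^4/8$. Multiplying by $1-\alpha$ gives the margins. The unweighted graph has $O(T)$ nodes. $\square$

### 7.3 Proof of Proposition 2

**Parameters.** Let $h$ be a large integer. All asymptotics in this section are for $h\to\infty$. Put
$$M=K^h,\quad n=M^K,\quad \ell=n/M,\quad \Lambda=10\alpha^{-2h},\quad T=2\big\lfloor(K\alpha^2)^h/h^2\big\rfloor .$$
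Then $T\to\infty$, $T^2\le n$, and
$$h\Lambda D=o(M).\tag{3}$$
Let $\omega$ be the largest integer power of $\alpha$ that is at most $n^{-5}$. For each *stage* $s=1,\dots,n$ define four scales
$$\varphi_s=\omega^{4s},\qquad\varphi'_s=\omega^{4s+1},\qquad\varepsilon_s=\omega^{4s+2},\qquad q_s=\omega^{4s+3}.$$
Two paths of length $O(n\log n)$ supply all the constants we need. Their ends are the only labelled nodes.

**Construction.** We attach the following nodes to the clock.

*(a) Tree.* Take a complete $K$-ary tree of height $h$ with root $p$. Assign the stages in order to its $M$ leaves, $\ell$ to each leaf. Let $g_s$ count the steps on the path from the root to the leaf of $s$ that enter a child other than the last one. Put
$$\kappa_s=\frac{\alpha^{h+g_s+2}}{2\ell},\qquad W_s=\Big\lceil\frac{100D}{\alpha^3\kappa_s}\Big\rceil .$$

*(b) Sources.* The source $u_s$ has a fixed edge to the constant $-\varepsilon_s$ and fragile edges of weight $W_s$ to $a$ and $b$. For each of its stages $s$, a leaf has fixed edges to $u_s$ and to the constant $\alpha\varepsilon_s$.

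*(c) Gates.* An internal node $v$ with children $v_1,\dots,v_K$ has a fixed edge to $v_K$. For each $i<K$ it has a *gate*, consisting of two nodes $A,B$ and fragile edges $(v,A),(v,B)$ of weight $M^{K-i}$. The gate *expires* at the first stage $\sigma$ below $v_{i+1}$. Its nodes have the fixed edges
$$A\to v_i\ (h),\ a,\ \varphi_\sigma;\qquad\qquad B\to v_i\ (h),\ b,\ \varphi'_\sigma .$$
At most one gate expires at each stage, and none expires at stage $1$. The *hi-node* of a gate is the one pointing to hi, and the other is its *lo-node*.

*(d) Rewinding.* The node $z$ has fixed edges to $p$ and to $o\ (T^2)$, and fragile edges to all constants $q_s$.

*(e) Target.* The node $t$ has fixed edges to the last leaf and to the constant $-q_n$.

By (3), $W_s=O(D\Lambda\ell)=O(n)$. The gates need $O(M\cdot M^{K-1})=O(n)$ copies in total. The tree needs $O(hM+D)$ copies and $o$ needs $O(T^2)$. So the unweighted graph has $O(n\log n)$ nodes.

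**Invariant.** Index the iterations lexicographically by $(s,\tau)$, where $1\le s\le n$ and $1\le\tau\le T+2$. We assign a scale to every fragile edge outside the clock:

- The gate nodes $A,B$ and the edges into them have scales $\varphi_\sigma,\varphi'_\sigma$, respectively.
- The source $u_s$ and its fragile edges have scale $\varepsilon_s$.
- The edge $(z,q_s)$ has scale $q_s$.

The *current scale* is
$$\delta=\begin{cases}\varphi_s&\text{if }\tau=1\text{ and a gate expires at }s,\\ \varphi'_s&\text{if }\tau=2\text{ and a gate expires at }s,\\ q_s&\text{if }\tau=T+2,\\ \varepsilon_s&\text{otherwise.}\end{cases}$$
It runs through all scales that occur, in decreasing order. A gate is *open* if $\varphi'_\sigma\le\delta$. We claim that at time $(s,\tau)$:

- **(I1)** The clock is in state $\tau$.
- **(I2)** Every edge of scale greater than $\delta$ is absent.
- **(I3)** Every fragile edge of $z$ of scale at most $\delta$ is present. Every source of scale at most $\delta$ has its edge to hi.
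- **(I4)** Every internal node with an open gate has the edge to the hi-node of its first open gate.

The clean graph satisfies these statements at time $(1,1)$. Assume that they hold at time $(s,\tau)$. We first bound the costs and then check the next policy.

**Upper bounds on costs.** Let $\lambda_j$ be the share of the present fragile edges in the out-weight of $u_j$, so that $\lambda_j=0$ or $\lambda_j\ge1/2$. Let $y_j$ be the average cost at their endpoints. Then $u_j+\alpha\varepsilon_j=\alpha\lambda_j(y_j+\varepsilon_j)$, so a leaf has cost
$$\frac{\alpha^2}{2\ell}\sum_j\lambda_j(y_j+\varepsilon_j),\tag{4}$$
where $j$ ranges over its stages.

Consider the clock nodes, the node $z$, the tree nodes and the gate nodes. Using (4), each of their costs equals a nonnegative constant term plus a nonnegative combination of such costs with total weight at most $\alpha$. Hence all these costs are nonnegative.

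Call these nodes *live*, except for the gate nodes of scale greater than $\delta$. By (I2), the equations of live nodes involve only live nodes, and their constant terms are at most $\delta$. The constant term is at most $\omega\delta$ except at one node $Q$. This is the gate node of scale $\delta$ if $\delta\in\{\varphi_s,\varphi'_s\}$, the leaf of $s$ if $\delta=\varepsilon_s$, and $z$ if $\delta=q_s$.

Put $\xi=\omega\delta/(1-\alpha)$. Considering a node of maximum cost in each of the following sets gives:

- **(U1)** Every live node has cost at most $\delta/(1-\alpha)$.
- **(U2)** Every live node other than $Q$ has cost at most $\alpha Q+\xi$.
- **(U3)** If a subtree, including its gates, does not contain $Q$, then its live nodes have cost at most $\alpha\max(a,b)+\xi$.

Suppose $\delta=\varepsilon_s$, and regard $a,b$ as given. The coefficient of $\varepsilon_s$ in (4) is at most $\alpha^2/(2\ell)$. Each step up the tree multiplies it by at most $\alpha$, and by at most $\alpha^2$ through a gate. The remaining terms are bounded as in (U3). Thus
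$$p\le\kappa_s\varepsilon_s+\alpha\max(a,b)+\xi.\tag{5}$$

**Lower bounds on costs.** Suppose that gate $i$ is the first open gate of $v$. Its earlier gates have no edges present, so
$$\text{the present edges of }v\text{ outside gate }i\text{ have total weight at most }3M^{K-i-1}.\tag{6}$$
We call $v_i$ the *current child* of $v$. By (I4) and (6),
$$v\ge\alpha^2\Big(1-\frac3M\Big)\frac h{h+2}\,v_i .$$
If $v$ has no open gate, its current child is $v_K$, and $v=\alpha v_K$.

Following current children from $p$ defines the *current path*. If $\delta=\varepsilon_s$, it ends at the leaf of $s$. If $\delta\in\{\varphi_s,\varphi'_s\}$, it ends at the leaf of $s-1$ and passes through the gate of $Q$. For large $h$ we have $(1-3/M)^h(h/(h+2))^h\ge1/10$. Therefore
$$v\le\Lambda p\ \text{ for tree nodes }v\text{ on the current path},\qquad p\ge\kappa_s\varepsilon_s/20\ \text{ if }\delta=\varepsilon_s.\tag{7}$$

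We next compare these costs with $\delta$.

- If $Q$ is a leaf, then $p=\Omega(\delta/n)$ by (7), because $\alpha^{2h}\ge1/M$.
- If $Q$ is a gate node, then $Q\ge\alpha\delta/(h+2)$. The edge into $Q$ is present by (I4) and carries at least a third of the out-weight of its tail. So $p\ge\alpha Q/(3\Lambda)=\Omega(\delta/n)$.
- If $Q=z$, then $z\ge\alpha\delta/(3n)$, so $b\ge2\alpha z/D=\Omega(\delta/n^{3/2})$.

For large $h$ this gives
$$p\ge\delta/n^2\ \ (\tau\le T+1),\qquad b\ge\delta/n^2\ \ (\tau=T+2),\qquad \omega\delta\le\xi=o(Y/D).\tag{8}$$

**Step 1: the clock advances.** If $\tau\le T+1$, then $z\le\alpha(p+2\omega\delta)/T^2\le p/T^2$ by (8). If $\tau=T+2$, then $z>0$, and (U3) and (8) give $p\le\alpha\max(a,b)+\xi\le\max(a,b)$. Lemma 1 applies in both cases.

**Step 2: edges of scale greater than $\delta$ stay absent.** A source without fragile edges has a negative average, whereas $a,b\ge0$. A gate node or constant $q_j$ of scale greater than $\delta$ has cost at least $\alpha\delta/(\omega(h+2))$. This exceeds $\delta/(1-\alpha)$, which by (U1) bounds the averages at $z$ and at internal tree nodes.

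**Step 3: the edges of $z$.** The average at $z$ is at least $p/(3n)$, and it is at least $\delta/(3n)$ when $\tau=T+2$. By (8) it always exceeds $\omega\delta$. So $z$ keeps all edges of scale below $\delta$. For $\tau=T+2$ the average is at most $(\delta/(1-\alpha)+2\delta)/T^2<\delta$, so the edge to $q_s$ is dropped.

**Step 4: the sources.** Let $\varepsilon_j\le\delta$. Then $\Phi_{u_j}(\mathrm{hi})<0$, and by (I3),
$$\Phi_{u_j}(\mathrm{lo})=W_jG-\mathrm{lo}-\varepsilon_j .$$
If $\varepsilon_j<\delta$, this is at least $(\alpha\theta W_j/(2D)-2)Y$. It is positive because $W_j/D\ge\ell\to\infty$.

Now let $j=s$ and $\delta=\varepsilon_s$. If $\tau\le T$, Lemma 1 gives $W_sG\ge50p/\kappa_s$, while $\mathrm{lo}+\varepsilon_s\le21p/\kappa_s$ by (7). So the source takes its edge to lo.

If $\tau=T+1$, then (5), (8) and $Y=p$ give $p\le2\kappa_s\varepsilon_s/(1-\alpha)$. Hence
$$W_sG\le\frac{101D}{\alpha^3\kappa_s}\cdot\frac{2\alpha\theta p}{D}\le\frac{404\,\theta\,\varepsilon_s}{\alpha^2(1-\alpha)}<\varepsilon_s ,$$
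and $u_s$ has no fragile edge in the next policy.

**Step 5: the gates.** Let gate $i$ be the first open gate of $v$.

Suppose first that it does not contain $Q$. Then both its scales are at most $\omega\delta$, and it is still the first open gate at the next time. By Lemma 1 and (8), its hi-node exceeds its lo-node $J$ in cost by at least
$$\frac{\alpha(G-\omega\delta)}{h+2}\ge\frac{\alpha^2\theta Y}{4(h+2)D}.$$
If $v_i$ is on the current path, then $v_i\le\Lambda Y$ by (7). Otherwise its subtree does not contain $Q$, and $v_i\le Y$ by (U3) and (8). In both cases $J\le\Lambda Y$. Using (6), the nonnegativity of the costs, and then (3),
$$\Phi_v(J)\ge M^{K-i-1}\,Y\Big(\frac{\alpha^2\theta M}{4(h+2)D}-3\Lambda\Big)>0 .$$
So $v$ takes the edge to $J$, which is the next hi-node.

Suppose now that the gate contains $Q$, so that $\tau\in\{1,2\}$. Put $\beta=(1+\alpha)/2$. Since $\xi=o(Q)$, (U2) shows that every other live node costs at most $\beta Q$. Thus $v$ drops the edge to $Q$.

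If $\tau=1$, let $J$ be the node $B$ of this gate. If $\tau=2$, let $J$ be the node $A$ of gate $i+1$; if there is no such gate, nothing remains to be shown. By (I2), the only present edges of gate $i$ lead to $Q$ and possibly to $J$. By (6),
$$\Phi_v(J)\ge M^{K-i}(1-\beta)Q-3M^{K-i-1}Q>0 .$$
This is the edge required by (I4) at the next time.

Steps 3–5 also show that the edges of scale $\delta$ disappear whenever the current scale is about to change. Together, Steps 1–5 establish (I1)–(I4) at the next time.

**Counting iterations.** Before time $(n,T+2)$ the source $u_n$ has a fragile edge. By (4) the last leaf then costs at least $\alpha^2\varepsilon_n/(4\ell)>q_n$, so $t>0$. At time $(n,T+2)$ this leaf costs $0$, so $t<0$. The margin therefore first becomes negative after
$$n(T+2)-1=\Theta\big(n^{1+\gamma}/\log^2n\big)$$
iterations, where we used $(K\alpha^2)^h=n^\gamma$. Given $N$, we can choose $h$ so that $n=\Theta(N/\log N)$ and the graph has at most $N$ nodes. Since $\gamma<1$, the bound follows. $\square$

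### 7.4 Proof of Proposition 3

We return to the notation of Sec. 3. Define the *error* and the *gap* by
$$f^k=m^k-m^*\ge0,\qquad \psi_u(S)=\operatorname{avg}_Sc^*-m_u^*\ge0.$$
Since $c^k-c^*=\alpha f^k$, we have
$$f_u^k=\psi_u(S_u^k)+\alpha\operatorname{avg}_{S_u^k}f^k.\tag{9}$$

**Lemma 2.** *Under rule (1), $f^{k+1}\le f^k$. Moreover, for all $S\in\mathcal S_u$ and $0\le\lambda\le|S|/|S_u^{k+1}|$,*
$$f_u^k-f_u^{k+1}\ge\lambda\big(f_u^k-\psi_u(S)-\alpha\operatorname{avg}_Sf^k\big).$$

*Proof.* Write $S'=S_u^{k+1}$. By (1),
$$|S'|\,(m_u^k-\operatorname{avg}_{S'}c^k)\ge|S|\,(m_u^k-\operatorname{avg}_Sc^k)=|S|\,\big(f_u^k-\psi_u(S)-\alpha\operatorname{avg}_Sf^k\big).$$
Taking $S=S_u^k$ shows that the left side is nonnegative. Thus $\rho+\alpha P'c^k\le c^k$, where $P'$ is the new transition matrix. Iterating this inequality gives $c^{k+1}\le c^k$. Consequently $m_u^{k+1}\le\operatorname{avg}_{S'}c^k$, and both claims follow. $\square$

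**Lemma 3.** *Fix $\beta\in(0,1)$. Suppose $q$ policies have positive error norms $E_1,\dots,E_q$, measured in $\|\cdot\|_\infty$, with $E_{i+1}\le\beta E_i$. Then $q=O(N\log N)$.*

*Proof.* By (9), the largest gap $\psi=\psi_u(S_u)$ of the $i$-th policy lies in $[(1-\alpha)E_i,E_i]$. Let $d=|S_u||S_u^*|\le N^2$. The number $d\lfloor N^2/d\rfloor\psi$ lies in $[(1-\alpha)N^2E_i/2,\ N^2E_i]$. It is the inner product of $c^*$ with an integer vector whose entries lie in $[-N^2,N^2]$.

Keeping indices at a suitable constant spacing leaves $q'=\Omega(q)$ such numbers, each at most half of the previous one. Their subset sums are distinct, and hence so are the subset sums of the integer vectors. Therefore $2^{q'}\le(2q'N^2+1)^N$, which gives $q'=O(N\log N)$. $\square$

Now assume that $K=2$ or $K\alpha<1$. Put $\Delta=N^{1/K}$ and $\beta=(1+\alpha)/2$. We show that PI takes $O(\Delta N\log^2N)$ iterations.

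**Representatives.** Partition the sizes $1,\dots,N$ into classes $i=1,\dots,K$, with class $i$ contained in $[\Delta^{i-1},\Delta^i]$. Put $S_{u,1}=S_u^*$, whatever its size. For $i\ge2$, let $S_{u,i}$ have the smallest gap among the sets of $\mathcal S_u$ in class $i$.

Let $\psi_{u,i}$ be the gap of $S_{u,i}$, so that $\psi_{u,1}=0$. Let $P_i$ be the matrix whose row $u$ averages over $S_{u,i}$. If $\mathcal S_u$ has no set in class $i\ge2$, we set this row and $\psi_{u,i}$ to zero.

Call a step an *$i$-step of $u$* if $S_u^{k+1}$ is in class $i$. In such a step $|S_{u,i}|/|S_u^{k+1}|\ge1/\Delta$. So (9) and Lemma 2 give
$$\psi_{u,i}\ \le\ f_u^{k+1}\ \le\ \Big(1-\frac1\Delta\Big)f_u^k+\frac{\psi_{u,i}+\alpha(P_if^k)_u}{\Delta}.\tag{10}$$

**Phases.** Divide the run into phases. A phase starts with error norm $E>0$ and ends as soon as the norm is at most $\beta E$. By Lemma 3 there are $O(N\log N)$ phases. For a given phase define
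$$g_u=\sum_i\psi_{u,i}\,\mathbf 1[\psi_{u,i}\le E].$$
We construct a nonnegative matrix $Z$, independent of the phase and with row sums $O(1)$, and a vector $w\ge0$ such that, for all $u$ and all $i\ge2$,
$$\alpha P_1w\le w,\qquad g+\alpha P_iw\le w,\qquad\Delta^i(P_iw)_u=O(\Delta\|Zg\|_1).\tag{11}$$

If $K\alpha<1$, take $Z=(I-\alpha\sum_iP_i)^{-1}$ and $w=Zg$. The first two conditions follow from $w=g+\alpha\sum_iP_iw$. The third follows from $(P_iw)_u\le\|w\|_1/\Delta^{i-1}$.

If $K=2$, take
$$Z=(I-\alpha P_1)^{-1},\qquad \nu=\frac{\|Zg\|_1}{(1-\alpha)\Delta},\qquad w=Zg+\alpha\nu\mathbf 1.$$
The first condition follows from $\alpha P_1Zg\le Zg$. Furthermore $(P_2w)_u\le\|Zg\|_1/\Delta+\alpha\nu=\nu$. Together with $g\le Zg$, this gives the other two.

**Length of a phase.** If $u$ makes an $i$-step during the phase, then $\psi_{u,i}\le E$ by (10), so $\psi_{u,i}\le g_u$. For $e\ge0$, (10) and (11) therefore show that
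$$f^k\le w+e\mathbf 1\quad\Longrightarrow\quad f^{k+1}\le w+\Big(1-\frac{1-\alpha}\Delta\Big)e\mathbf 1 .$$
We may start with $e=E$. After $O(\Delta\log N)$ steps, and for the rest of the phase, we then have $f^k\le w+(E/N)\mathbf 1$.

Consider any further sequence of steps after which the phase has not ended. By monotonicity, some node $u$ has $f_u>\beta E$ throughout. By Lemma 2 with $S=S_u^*$, each $i$-step of $u$ lowers $f_u$ by at least
$$(\beta-\alpha)E/\Delta^i.\tag{12}$$
In particular there are $O(\Delta)$ steps with $i=1$.

Fix $i\ge2$ and put $y=\psi_{u,i}+(P_iw)_u+E/N$. By (10), each $i$-step multiplies $\max(f_u-y,0)$ by at most $1-1/\Delta$, and other steps do not increase it. After $\lceil\Delta\ln N\rceil$ such steps we have $f_u\le y+E/N$. Every later $i$-step ends with $f_u\ge\psi_{u,i}$. By (12), (11) and $\Delta^i\le N$, the number of these later steps is at most
$$\frac{\Delta^i\big((P_iw)_u+2E/N\big)}{(\beta-\alpha)E}=O\Big(1+\frac{\Delta\|Zg\|_1}{E}\Big).$$
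Hence the phase has length $O(\Delta\log N+\Delta\|Zg\|_1/E)$.

**Summing over phases.** The number $\psi_{u,i}$ contributes to $g_u$ only in phases with $E\ge\psi_{u,i}$, and each value of $E$ is at most $\beta$ times the previous one. Thus $\sum_{\text{phases}}g_u/E\le K/(1-\beta)$ for every $u$. Since $Z$ is nonnegative, does not depend on the phase and has bounded row sums,
$$\sum_{\text{phases}}\frac{\|Zg\|_1}{E}\le\frac K{1-\beta}\,\mathbf 1^{\!\top}Z\mathbf 1=O(N).$$
The total number of iterations is $O(\Delta N\log^2N+\Delta N)$. $\square$

### 7.5 Proof of Proposition 4

Rule (2) is locally improving, so $c^{k+1}\le c^k$ as in Lemma 2. Hence $m_u^{k+1}\le\operatorname{avg}_{S_u^*}c^k$, which gives the standard contraction $\|f^{k+1}\|_\infty\le\alpha\|f^k\|_\infty$. Lemma 3 with $\beta=\alpha$ proves the upper bound.

For the lower bound put $\varepsilon_s=(\alpha/4)^s$. Take the node $o$ of Sec. 7.1 and a node $u_0$ with $\rho=-1$ and a fixed edge to $o$. For $s=1,\dots,N-2$, give $u_s$ the logit $\rho=3\varepsilon_s$, a fixed edge to $u_{s-1}$, and a removable edge to $o$.

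Suppose that exactly the removable edges of $u_1,\dots,u_{s-1}$ are absent. Then $u_j$ has cost $-\varepsilon_j$ for $j<s$, the node $u_s$ has cost $\varepsilon_s$, and all later nodes have positive cost. Restoring an edge at $j<s$, or removing one at $j>s$, strictly increases the average at $u_j$. So only $u_s$ can change its neighborhood. This change is a strict improvement, so the policy is not yet optimal. By induction, at least $N-2$ iterations are needed. $\square$
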